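\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\veps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Err}{Err}

\title[Distribution-free adversarial multiclass classification]{Distribution-free rates for adversarial multiclass classification in metric spaces}
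\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Adversarial learning, Multiclass classification, Multimarginal optimal transport, Minimax rates, Metric entropy}

\begin{document}

\begin{abstract}
We study how well the optimal robust classifier and the optimal adversarial risk of a multiclass problem can be recovered from $n$ samples, assuming only that the data have compact support in a metric space. We introduce a metric invariant $\gamma$, the matching dimension, and prove that: 1) for every distribution and almost every adversarial budget, the classifier given by the empirical multimarginal optimal transport problem, solved with a slightly enlarged budget, has excess adversarial risk at most $n^{-1/(1+\max\{\gamma,1\})+o(1)}$, and the empirical optimal value converges at the same rate; 2) in every compact geodesic space this exponent is minimax optimal. After averaging over the budget, the bounds are uniform in the distribution and in the number of classes. In normed spaces of dimension at least four we determine the distribution-free rate up to constants. For data of low intrinsic dimension we obtain exponents that do not involve the ambient dimension.
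\end{abstract}

\maketitle

\section{Introduction}

In this paper we investigate how many samples are needed to solve the adversarial learning problem in multiclass classification. A learner picks a probabilistic classifier $f=(f_1,\dots,f_K)$ on a metric space $\X$, and an adversary moves each input by at most $\veps$. If the labelled data have distribution $\mu$, the smallest error that the learner can guarantee is
\begin{equation}\label{eq:problem}
R^*_\veps(\mu):=\inf_{f\in\F}R_\veps(f,\mu),\qquad R_\veps(f,\mu):=\int\sup_{\dist(x,x')\le\veps}\big(1-f_i(x')\big)\,d\mu(x,i).
\end{equation}
The class $\F$ contains \emph{all} Borel classifiers. Garc\'ia Trillos, Jacobs and Kim \cite{GJK} proved that \eqref{eq:problem} is equivalent to a multimarginal optimal transport (MOT) problem whose dual solution yields an optimal classifier. This extended the binary theory of \cite{BCM,PJ}; see \cite{Dai,GJKW} for related formulations and algorithms.

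In applications the MOT problem is solved for an empirical measure $\mu^n$, while the object of interest is $\mu$. Two questions arise. How far is $R^*_\veps(\mu^n)$ from $R^*_\veps(\mu)$? And how far from optimal, on new data, is the classifier that one obtains?

One might expect any answer to require assumptions on $\mu$. When $\veps=0$, the Bayes risk can be approached arbitrarily slowly \cite{Dev}. When $\veps>0$, the value $R^*_\veps(\mu)$ is not weakly continuous in $\mu$ \cite{KK}, and at a prescribed budget there is in general no uniform rate (section \ref{sec:fixed}). We show that the picture changes once the budget is allowed to vary. The difficulty at budget $\veps$ is controlled by the slope of the curve $\veps\mapsto R^*_\veps(\mu)$, which is called the \emph{adversarial signature} of $\mu$ in \cite{GJK}. This curve is monotone and bounded, so no distribution is difficult at many budgets. What remains is a rate that depends only on the geometry of the feature space, namely
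\begin{equation}\label{eq:rate}
n^{-\frac{1}{1+\max\{\gamma,1\}}+o(1)}.
\end{equation}
The number $\gamma$ measures how many pairs of points can be placed so that each point is closer to its own partner, by a prescribed margin, than to the partners of the others. The rate \eqref{eq:rate} answers both questions, for every $\mu$ and almost every $\veps$, and it does not involve $K$. In every compact geodesic space its exponent is the best possible.

The upper bound comes from one inequality, valid for all classifiers at once. It compares the empirical risk at one budget with a convex combination of population risks at smaller budgets. A classifier that is nearly optimal at budget $\veps$ cannot do much better at a slightly smaller budget, since it would then beat the optimum there. This observation replaces the usual density and margin assumptions. The lower bound comes from a random distribution, supported on a family of geodesics, that is difficult at all budgets in an interval simultaneously. In normed spaces we also prove an entropy estimate for distance functions, which removes all logarithmic losses.

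The closest earlier results concern smoothed or regularized problems. Jog \cite{Jog} bounds the sample complexity of estimating the binary robust risk of Gaussian-smoothed distributions. Kim and Kwon \cite{KK} prove central limit theorems and generalization bounds in the multiclass setting when the adversary pays a regular cost, such as a power of the distance; they set aside the hard constraint in \eqref{eq:problem} as too singular. Zhang, Peng and Yang \cite{ZPY} find minimax rates under smoothness, margin and density assumptions, with the ordinary Bayes risk as the benchmark. Adversarial pruning and its consistency are studied in \cite{YRWC,BC}. The distribution-free theory in \cite{MHS,HS} takes a class of finite VC dimension as the benchmark, and so does not cover \eqref{eq:problem}.

Training with a larger budget is the basis of tolerant learning \cite{APU}, and Bhattacharjee et al.\ \cite{BHKYC} use monotonicity in the budget to select a good radius at random. Combining their idea with covering arguments like those in \cite{GKK} would give some polynomial rate for almost every budget. Our contribution is to identify the optimal rate and the invariant that determines it, and to show that the MOT classifier attains it. Other borrowed tools are credited where they are used.

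\subsection{Outline of paper}
Section \ref{sec:prelim} fixes notation and states the main results. Section \ref{sec:local} contains the inequality behind all of our upper bounds. In section \ref{sec:main} we prove the theorem for general metric spaces, and in section \ref{sec:normed} its refinement for normed spaces. Section \ref{sec:examples} gives examples, and section \ref{sec:conclusions} lists some open questions.

\section{Preliminaries}\label{sec:prelim}

Let $(\X,\dist)$ be a Polish space, let $\Omega\subset\X$ be nonempty and compact, and let $[K]:=\{1,\dots,K\}$ with $K\ge2$. A \emph{data distribution} is any Borel probability measure $\mu$ on $\Omega\times[K]$. We write $\mu_i:=\mu(\,\cdot\times\{i\})$. The adversary may leave $\Omega$. The set $\F$ consists of the Borel maps from $\X$ to the probability simplex over $[K]$. For the equivalence of \eqref{eq:problem} with the $W_\infty$ formulation used in \cite{GJK}, see \cite{PJ2,GJK2}.

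Suprema of Borel functions over standard Borel spaces, such as $\X$ or its space of closed subsets, are universally measurable, and we integrate them against completed measures. We set $\dist(x,\emptyset)=\infty$.

Let $(X_k,Y_k)$, $k\le n$, be independent samples from $\mu$, with empirical measure $\mu^n$. Since $R_\veps(f,\mu)$ is linear in $\mu$, the function $R^*_\veps$ is concave, and
\begin{equation}\label{eq:jensen}
\E R^*_\veps(\mu^n)\le R^*_\veps(\mu).
\end{equation}

\subsection{The MOT classifier}
For the measure $\mu^n$ and a budget $s$, the dual problem of \cite{GJK} is a finite linear program. One maximizes $\frac1n\sum_kg_k$ over $g\in[0,1]^n$, subject to $\sum_{k\in A}g_k\le1$ whenever the labels $Y_k$, $k\in A$, are distinct and the closed balls $\overline B(X_k,s)$, $k\in A$, share a point. Choose a solution by a fixed rule and put
\[
f_i(x):=\max\big(\{g_k:\ Y_k=i,\ \dist(x,X_k)\le s\}\cup\{0\}\big).
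\]
The constraints give $\sum_if_i\le1$, and we assign the remaining probability to class $1$. We call the result the \emph{MOT classifier with budget $s$}. It minimizes $R_s(\cdot,\mu^n)$, because any $\tilde f\in\F$ yields the feasible vector $\tilde g_k=\inf_{\overline B(X_k,s)}\tilde f_{Y_k}$.

\subsection{Signatures and minimax errors}
Fix $\veps_0>0$ and let $I:=[\veps_0,2\veps_0]$. The \emph{slope} of the signature at $\veps\in I$ is
\[
L_\mu(\veps):=\sup_{0<t\le\veps_0/2}\ \frac{\veps_0}{t}\big(R^*_{\veps+t}(\mu)-R^*_{\veps-t}(\mu)\big).
\]
Monotone functions are differentiable almost everywhere. Hence, for every $\mu$, the slope is finite at almost every $\veps$.

A \emph{learner} assigns a classifier $\hat f_\veps\in\F$ to each budget and each sample, in such a way that its risk is universally measurable in these arguments. The worst-case errors for our two questions are
\begin{align*}
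\cE_n(\veps_0)&:=\inf_{\hat f}\ \sup_\mu\ \frac1{\veps_0}\int_I\E\big[R_\veps(\hat f_\veps,\mu)-R^*_\veps(\mu)\big]\,d\veps,\\
\cB_n(\veps_0)&:=\sup_\mu\ \frac1{\veps_0}\int_I\E\big|R^*_\veps(\mu^n)-R^*_\veps(\mu)\big|\,d\veps,
\end{align*}
where the suprema run over all data distributions. For a given learner and a given $\mu$ we also write
\[
\Err_n(\veps):=\E\big[R_\veps(\hat f_\veps,\mu)-R^*_\veps(\mu)\big]+\E\big|R^*_\veps(\mu^n)-R^*_\veps(\mu)\big|.
\]

\subsection{The matching dimension and the main results}

\begin{definition}\label{def:D}
For $s,\eta>0$, let $D(s,\eta)$ be the largest $S$ for which there are points $x_1,\dots,x_S\in\Omega$, points $a_1,\dots,a_S\in\X$ and a number $t\ge s$ with
\[
\dist(x_k,a_k)\le t\quad\text{for all }k,\qquad\dist(x_l,a_k)\ge t+\eta\quad\text{for all }l\ne k.
\]
The \emph{matching dimension} of $\Omega$ in $\X$ is
\[
\gamma:=\sup_{s>0}\ \limsup_{\eta\downarrow0}\frac{\log D(s,\eta)}{\log(1/\eta)}\in[0,\infty].
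\]
\end{definition}

\begin{remark}\label{rem:box}
The points $x_k$ are at mutual distance at least $\eta$. So $D(s,\eta)$ is finite, and $\gamma$ is at most the upper box dimension of $\Omega$. It can be much smaller; see section \ref{sec:examples}.
\end{remark}

\begin{theorem}\label{thm:main}
\textup{(i)} Suppose that $\beta>1$ and $D(\veps_0/2,\eta)\le A_0(\veps_0/\eta)^\beta$ for $0<\eta\le\veps_0$. This holds for some $A_0$ whenever $\beta>\max\{\gamma,1\}$. Put
\[
h_n:=\min\Big\{\frac14,\ \Big(\frac{\log^2(2n)}{n}\Big)^{\frac1{1+\beta}}\Big\},
\]
and let $\hat f_\veps$ be the MOT classifier with budget $\veps+h_n\veps_0$. Then, for every data distribution $\mu$,
\begin{equation}\label{eq:upper}
\Err_n(\veps)\le C\big(1+L_\mu(\veps)\big)h_n\quad\text{for all }\veps\in I,\qquad\frac1{\veps_0}\int_I\Err_n(\veps)\,d\veps\le Ch_n.
\end{equation}
The constant $C$ depends only on $A_0$, $\beta$ and the number of sets of diameter at most $\veps_0/2$ needed to cover $\Omega$. It does not depend on $\mu$ or $K$.

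\textup{(ii)} Suppose that $\X=\Omega$ is a compact geodesic space. Then, for every $K\ge2$,
\[
\sup_{\veps_0>0}\limsup_{n\to\infty}\frac{\log\cE_n(\veps_0)}{\log n}=\sup_{\veps_0>0}\limsup_{n\to\infty}\frac{\log\cB_n(\veps_0)}{\log n}=-\frac1{1+\max\{\gamma,1\}}.
\]
\end{theorem}

The lower bound in (ii) follows from a finite-sample statement, \textbf{Proposition} \ref{prop:lower}. Its counterpart at a fixed budget, \textbf{Proposition} \ref{prop:fixed}, also applies to arbitrary estimators of $R^*_\veps(\mu)$.

In normed spaces we can say more. Let $\BB$ be the closed unit ball of any norm on $\R^d$, and normalize Lebesgue measure so that $|\BB|=1$. Define
\[
v(h):=\min_{\|\xi\|_*=1}\big|\{y\in\BB:\ \xi(y)\ge1-h\}\big|\quad(0<h\le2),\qquad r(m):=v^{-1}(1/m)\quad(m\ge1).
\]
The function $v$ is a continuous increasing bijection from $(0,2]$ to $(0,1]$. Thus $r(m)$ is the largest height of a cap that holds a fraction $1/m$ of the volume of the ball.

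\begin{theorem}\label{thm:normed}
Let $\X=\R^d$ with any norm, $d\ge4$, and let $\Omega=\BB$. If $\veps_0\le1/10$ and $n\veps_0^d\ge1$, then
\[
c\,r(n\veps_0^d)\le\cE_n(\veps_0)\le C\,r(n\veps_0^d),\qquad c\,r(n\veps_0^d)\le\cB_n(\veps_0)\le C\,r(n\veps_0^d).
\]
Moreover, \eqref{eq:upper} holds for the MOT classifier with $h_n=\min\{1/4,r(n\veps_0^d)\}$. All constants are positive and depend only on $d$.
\end{theorem}

\section{A localization inequality}\label{sec:local}

This section makes no use of the matching dimension. The geometry of $\X$ enters only through the following notion, in which the sample size $n$ is fixed.

\begin{definition}\label{def:entropy}
Let $0<s<s'$. A set $Q\subset\Omega$ has \emph{separation entropy at most $H$ at $(s,s')$} if the following holds for every $T\subset Q$ with at most $2n$ points. There is a family $\cV$ of at most $e^H$ subsets of $T$ such that, for every closed $G\subset\X$, some $V\in\cV$ satisfies
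\[
\{x\in T:\dist(x,G)\ge s'\}\subset V\subset\{x\in T:\dist(x,G)>s\}.
\]
\end{definition}

\subsection{Comparing risks across budgets}
The next proof is a chaining argument with offsets, in the spirit of \cite{LRS}. Here the links of the chain are shells between consecutive budgets, so the offsets can be expressed through adversarial risks.

\begin{proposition}\label{prop:chain}
Let $0<s_1<\dots<s_{J+1}$ and $1\le H_1\le\dots\le H_J$. Suppose that $\Omega$ is partitioned into $N$ nonempty Borel cells of diameter at most $s_1$, each with separation entropy at most $H_j$ at $(s_j,s_{j+1})$ for $j\le J$. Let $\lambda_2,\dots,\lambda_J>0$ have sum $\Lambda\le1$. Then there is a random variable $Z\ge0$ such that, for all $f\in\F$ simultaneously,
\begin{equation}\label{eq:chain}
(1-\Lambda)R_{s_J}(f,\mu)+\sum_{j=2}^J\lambda_jR_{s_{j-1}}(f,\mu)\le R_{s_{J+1}}(f,\mu^n)+Z,
\end{equation}
and
\begin{equation}\label{eq:EZ}
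\E Z\le3\sqrt{\frac{NH_1}n}+\frac{2N}n\sum_{j=2}^J\frac{H_j}{\lambda_j}.
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Step 1: one cell and one class.} Fix a cell $Q$ and $i\in[K]$. Let $\nu$ and $\nu^n$ be the restrictions of $\mu_i$ and $\mu_i^n$ to $Q$. For closed $G$, put $A_j:=\{\dist(\cdot,G)>s_j\}$ for $j\le J$, and $A_{J+1}:=\{\dist(\cdot,G)\ge s_{J+1}\}$. Define
\[
Z_{Q,i}:=\sup_G\Big[\nu^n(A_{J+1})-(1-\Lambda)\nu(A_J)-\sum_{j=2}^J\lambda_j\nu(A_{j-1})\Big].
\]
The choice $G=\X$ shows that $Z_{Q,i}\ge0$. By Jensen's inequality, the expected supremum can only increase if we replace $\nu$ by its empirical version $\tilde\nu$ built from a second, independent sample of size $n$.

Let $T$ be the set of inputs from the two samples that lie in $Q$, and let $\cV_j$ be the family for $(s_j,s_{j+1})$. For each $G$ we obtain sets $V_j\in\cV_j$ with
\[
T\cap A_{J+1}\subset V_J\subset T\cap A_J\subset V_{J-1}\subset\dots\subset V_1\subset T\cap A_1.
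\]
Put $W_j:=V_{j-1}\setminus V_j$. Then
\[
\nu^n(A_{J+1})\le\nu^n(V_J)=\tilde\nu(V_J)+(\nu^n-\tilde\nu)(V_1)+\sum_{j=2}^J(\tilde\nu-\nu^n)(W_j).
\]
Since $\tilde\nu(W_j)\le\tilde\nu(A_{j-1})-\tilde\nu(V_J)$ and $\Lambda\le1$, we also have
\[
\tilde\nu(V_J)+\sum_{j=2}^J\lambda_j\tilde\nu(W_j)\le(1-\Lambda)\tilde\nu(A_J)+\sum_{j=2}^J\lambda_j\tilde\nu(A_{j-1}).
\]
So the expression in the supremum, with $\tilde\nu$ in place of $\nu$, is at most
\begin{equation}\label{eq:links}
(\nu^n-\tilde\nu)(V_1)+\sum_{j=2}^J\big[(1-\lambda_j)\tilde\nu(W_j)-\nu^n(W_j)\big].
\end{equation}

Now exchange the $k$-th observations of the two samples with probability $1/2$, independently for each $k$. This preserves their joint law and the set $T$. We condition on the samples and average over the exchanges. For a fixed $W$, the variable $n[(1-\lambda_j)\tilde\nu(W)-\nu^n(W)]$ is a sum of independent terms. Each term is either a nonpositive constant or equals $-\lambda_j/2\pm(1-\lambda_j/2)$ with a fair sign. Its exponential moment with parameter $\lambda_j$ is therefore at most $1$. There are at most $e^{2H_j}$ possible sets $W_j$, so the $j$-th bracket in \eqref{eq:links} has expected maximum at most $2H_j/(n\lambda_j)$.

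By the maximal inequality for sums of signs, the first term in \eqref{eq:links} has expected maximum at most $\sqrt{2H_1n'}/n$, where $n'$ counts the observations of both samples in $Q\times\{i\}$. Since $\E n'=2n\mu_i(Q)$,
\[
\E Z_{Q,i}\le2\sqrt{\frac{H_1\mu_i(Q)}n}+\frac2n\sum_{j=2}^J\frac{H_j}{\lambda_j}.
\]

\textbf{Step 2: the maximum over classes.} Replacing one observation changes $Z_{Q,i}$ by at most $1/n$, and only if the old or the new observation lies in $Q\times\{i\}$. The Efron--Stein inequality gives $\operatorname{Var}Z_{Q,i}\le\mu_i(Q)/n$. Hence
\[
\E\max_iZ_{Q,i}\le\max_i\E Z_{Q,i}+\Big(\sum_i\operatorname{Var}Z_{Q,i}\Big)^{1/2}\le3\sqrt{\frac{H_1\mu(Q\times[K])}n}+\frac2n\sum_{j=2}^J\frac{H_j}{\lambda_j}.
\]
By the Cauchy--Schwarz inequality, $Z:=\sum_Q\max_iZ_{Q,i}$ satisfies \eqref{eq:EZ}.

\textbf{Step 3: from sets to classifiers.} Let $f\in\F$ and put $f_i^s(x):=\inf_{\overline B(x,s)}f_i$, so that $1-R_s(f,\mu)=\sum_i\int f_i^s\,d\mu_i$. For $\theta\in(0,1]$, let $G$ be the closure of $\{f_i<\theta\}$. Then
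\[
\{\dist(\cdot,G)>s\}\subset\{f_i^s\ge\theta\}\subset\{\dist(\cdot,G)\ge s\}.
\]
Fix a point $x_Q$ in each cell. Since $Q$ has diameter at most $s_1$, we have $f_i^{s_{J+1}}\le f_i(x_Q)$ on $Q$. Therefore
\[
\nu^n\{f_i^{s_{J+1}}\ge\theta\}-(1-\Lambda)\nu\{f_i^{s_J}\ge\theta\}-\sum_{j=2}^J\lambda_j\nu\{f_i^{s_{j-1}}\ge\theta\}\le Z_{Q,i}\,\mathbf 1_{\{\theta\le f_i(x_Q)\}}.
\]
Integrate in $\theta$ and sum over $i$ and $Q$. The right side becomes $\sum_Q\sum_if_i(x_Q)Z_{Q,i}$, which is at most $Z$ because $\sum_if_i(x_Q)=1$. This is \eqref{eq:chain}.
\end{proof}

\subsection{The role of the signature}

\begin{proposition}\label{prop:oracle}
Let $H:(0,1]\to[1,\infty)$ be nonincreasing. Suppose that $\Omega$ is partitioned into $N$ Borel cells of diameter at most $\veps_0/2$, each with separation entropy at most $H(\delta)$ at $(s,s')$ whenever
\begin{equation}\label{eq:radii}
\veps_0/2\le s<s'\le3\veps_0\quad\text{and}\quad s'-s\ge\delta\veps_0/2.
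\end{equation}
Let $h\in(0,1/4]$ and $t:=h\veps_0$, and suppose that the learner satisfies
\begin{equation}\label{eq:admissible}
R_{\veps+t}(\hat f_\veps,\mu^n)\le R^*_{\veps+2t}(\mu^n).
\end{equation}
Then, for all $\veps\in I$ and with an absolute constant $C$,
\[
\Err_n(\veps)\le C\Theta\Big(\big(1+L_\mu(\veps)\big)h+\frac{NH(h)}n\Big),\qquad\Theta:=\sum_{k\ge0:\ 2^kh\le1/4}\sqrt{\frac{2^kH(2^kh)}{H(h)}}.
\]
The average of $\Err_n$ over $I$ is at most $C\Theta\,(h+NH(h)/n)$.
\end{proposition}

The MOT classifier with budget $\veps+t$ satisfies \eqref{eq:admissible}.

\begin{proof}
List the numbers $2^kh\le1/4$ as $\delta_1>\dots>\delta_J=h$, so that $\delta_1>1/8$. Put
\[
t_j:=\delta_j\veps_0,\qquad H_j:=H(\delta_j),\qquad\lambda_j:=\frac17\sqrt{\frac{hH_j}{\delta_jH_J}}.
\]
Since $H_j\le H_J$, we have $\Lambda\le\frac17\sum_{k\ge0}2^{-k/2}\le\frac12$. The definition of $\Theta$ gives
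\[
\sum_j\lambda_j\delta_j\le\Theta h,\qquad\sum_j\frac{H_j}{\lambda_j}\le7\Theta H(h),\qquad H_1\le8\Theta^2hH(h).
\]
In particular, the right side of \eqref{eq:EZ} is at most $C\Theta(h+NH(h)/n)$.

Write $R_s^*:=R^*_s(\mu)$, and set
\[
\omega(u):=R^*_{\veps+u}-R^*_{\veps-u},\qquad\Gamma:=\sum_{j=2}^J\lambda_j\,\omega(2t_{j-1}).
\]
For $\sigma\in\{\veps,\veps-t\}$, we apply \textbf{Proposition} \ref{prop:chain} with $s_j=\sigma-t_j$ for $j<J$, $s_J=\sigma$ and $s_{J+1}=\sigma+t$. The pair $(s_j,s_{j+1})$ satisfies \eqref{eq:radii} with $\delta=\delta_j$. No classifier beats the optimum at the smaller budgets, so
\[
R_{s_{j-1}}(f,\mu)\ge R^*_{s_{j-1}}\ge R^*_\sigma-\omega(2t_{j-1}).
\]
Inserting this in \eqref{eq:chain}, we find that every $f\in\F$ satisfies
\begin{equation}\label{eq:key}
0\le\tfrac12\big(R_\sigma(f,\mu)-R^*_\sigma\big)\le R_{\sigma+t}(f,\mu^n)-R^*_\sigma+\Gamma+Z.
\end{equation}

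First take $\sigma=\veps$ and $f=\hat f_\veps$. By \eqref{eq:admissible} and \eqref{eq:jensen},
\[
\E\big[R_\veps(\hat f_\veps,\mu)-R^*_\veps\big]\le2\big(\omega(2t)+\Gamma+\E Z\big).
\]
Next take $\sigma=\veps-t$ and minimize the right side of \eqref{eq:key} over $f$. This gives $R^*_\veps-R^*_\veps(\mu^n)\le\omega(2t)+\Gamma+Z$. By \eqref{eq:jensen} the left side has nonnegative mean, so its expected absolute value is at most twice its expected positive part. Hence
\[
\E\big|R^*_\veps(\mu^n)-R^*_\veps\big|\le2\big(\omega(2t)+\Gamma+\E Z\big).
\]

For $u\le\veps_0/2$ we have $\omega(u)\le L_\mu(\veps)u/\veps_0$, which proves the first claim. Since the signature takes values in $[0,1]$, the average of $\omega(u)$ over $\veps\in I$ is at most $2u/\veps_0$. This proves the second.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

\subsection{Theorem \ref{thm:main}: upper bound}
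We bound the separation entropy by the matching numbers. The counting in the next proof is the disambiguation argument of Alon, Hanneke, Holzman and Moran \cite{AHHM}, which we reproduce for completeness.

\begin{lemma}\label{lem:disamb}
Let $s,s'$ satisfy \eqref{eq:radii}, and let $D:=D(\veps_0/2,\delta\veps_0/4)$. Every $Q\subset\Omega$ has separation entropy at most $D\log_2(2n+1)\log(2n+1)$ at $(s,s')$.
\end{lemma}

\begin{proof}
A closed set $G$ gives $x\in T$ the label $0$ if $\dist(x,G)\le s$, the label $1$ if $\dist(x,G)\ge s'$, and no label otherwise. A family $\cG$ of closed sets \emph{shatters} $T'\subset T$ if its members produce every $\{0,1\}$-labelling of $T'$.

Suppose that $\{x_1,\dots,x_S\}$ is shattered. For each $k$ there is $G_k$ that gives $x_k$ the label $0$ and the other points the label $1$. Choose $a_k\in G_k$ with $\dist(x_k,a_k)\le(s+s')/2$. Then $\dist(x_l,a_k)\ge s'$ for $l\ne k$, and so $S\le D$. The number $\operatorname{sh}(\cG)$ of subsets shattered by $\cG$ is thus at most $(2n+1)^D$. It is at least $1$ if $\cG\neq\emptyset$.

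Let $\cG_{x,b}$ consist of the members of $\cG$ that give $x$ the label $b$. A set shattered by $\cG_{x,0}$ or $\cG_{x,1}$ omits $x$. If it is shattered by both, its union with $\{x\}$ is shattered by $\cG$. Hence $\operatorname{sh}(\cG)\ge\operatorname{sh}(\cG_{x,0})+\operatorname{sh}(\cG_{x,1})$.

Given $G$, start with the family $\cG$ of all closed sets and visit the points of $T$ in a fixed order. At $x$, propose the label $b$ that maximizes $\operatorname{sh}(\cG_{x,b})$, taking $b=0$ in a tie. If $G$ gives $x$ the label $1-b$, correct the proposal and replace $\cG$ by $\cG_{x,1-b}$. The set $V$ of points that end with the label $1$ satisfies the inclusions in Definition \ref{def:entropy}.

Each correction at least halves $\operatorname{sh}(\cG)$, and $G$ always remains in $\cG$. So there are at most $D\log_2(2n+1)$ corrections. Their positions determine $V$, which leaves at most $(2n+1)^{D\log_2(2n+1)}$ possibilities.
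\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,\textup{(i)}]
If $h_n=1/4$ there is nothing to prove, since $\Err_n\le2$. Otherwise, \textbf{Lemma} \ref{lem:disamb} allows us to apply \textbf{Proposition} \ref{prop:oracle} with $H(\delta)=C\delta^{-\beta}\log^2(2n)$ and $h=h_n$. Then $\Theta\le\sum_{k\ge0}2^{k(1-\beta)/2}\le C$ and $NH(h_n)/n\le Ch_n$, which gives \eqref{eq:upper}.
\end{proof}

\subsection{Theorem \ref{thm:main}: lower bound}
Let $0<\eta\le\veps_0$. An \emph{$\eta$-bundle of size $S$} is a family of isometric embeddings $\psi_1,\dots,\psi_S:[-4\veps_0,4\veps_0]\to\Omega$ such that
\[
\dist\big(\psi_k(-4\veps_0),\psi_l(4\veps_0)\big)\ge8\veps_0+\eta\qquad\text{for }k\ne l.
\]
By the triangle inequality, the margin persists along the geodesics:
\begin{equation}\label{eq:bundle}
\dist\big(\psi_k(u),\psi_l(u')\big)\ge|u-u'|+\eta\qquad\text{for }k\ne l\text{ and all }u,u'.
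\end{equation}

\begin{proposition}\label{prop:lower}
Suppose that $\Omega$ contains an $\eta$-bundle of size $S$, and let $\kappa:=\lfloor4\veps_0/\eta\rfloor+1$.

\textup{(a)} If $n\le S\kappa$, then $\displaystyle\cB_n(\veps_0)\ge\frac1{4\kappa}$ and $\displaystyle\cE_n(\veps_0)\ge\frac1{32\kappa\log_2(24\kappa)}$.

\textup{(b)} For every $n$, $\displaystyle\cE_n(\veps_0)\ge\frac{1-\alpha}{4\kappa}-\alpha\,\cB_n(\veps_0)$, where $\displaystyle\alpha:=\frac n{n+2S\kappa}$.
\end{proposition}

\begin{proof}
\textbf{Step 1: a construction that works for all budgets.} We use distributions with weights $w_{k,j}$ at $(\psi_k(-j\eta),1)$ and $w'_{k,j}$ at $(\psi_k(j\eta),2)$, where $k\le S$ and $0\le j<\kappa$. These are $M:=2S\kappa$ distinct atoms. Fix $\veps\in I$ and put $q:=\lfloor2\veps/\eta\rfloor$, so that $2\le q<\kappa$. We claim that
\begin{equation}\label{eq:sandwich}
\sum_k\sum_{j=0}^q\min\{w_{k,j},w'_{k,q-j}\}\le R^*_\veps(\mu)\le\sum_k\Big(\sum_{j<q}w'_{k,j}+\min\{w_{k,0},w'_{k,q}\}\Big).
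\end{equation}

The points $\psi_k(-j\eta)$ and $\psi_k((q-j)\eta)$ are within $\veps$ of their midpoint on $\psi_k$. The adversarial losses of any classifier at these two atoms therefore add up to at least $1$. This gives the first inequality.

For the second, discard the atoms counted on the right side. By \eqref{eq:bundle}, any two remaining atoms with different labels are at distance at least $(q+1)\eta>2\veps$. Predict class $1$ within distance $\veps$ of the remaining atoms of class $1$, and class $2$ elsewhere. This classifier has no loss on the remaining atoms.

Let $\mu^0$ be uniform on the $M$ atoms. Consider a random $\mu$ with mean $\mu^0$. By \eqref{eq:sandwich},
\begin{equation}\label{eq:gain}
\E\min\{w_{k,0},w'_{k,q}\}\le\frac{1-\theta/2}M\ \text{ for all }k\quad\Longrightarrow\quad R^*_\veps(\mu^0)-\E R^*_\veps(\mu)\ge\frac\theta{4\kappa}.
\end{equation}
We apply this to three random measures. None of their laws depends on $\veps$, so the resulting bounds can be averaged over $I$.

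\textbf{Step 2: the empirical value.} Take the empirical measure of $n\le M/2$ samples from $\mu^0$. The minimum of two counts is at most their product, so the expected minimum in \eqref{eq:gain} is at most $n/M^2\le1/(2M)$. Thus \eqref{eq:gain} applies with $\theta=1$ and gives the first bound in (a).

\textbf{Step 3: hidden signs.} Let $\theta:=1/(2\log_2(24\kappa))$. For $y\in[-1,1]^{S\kappa}$, let $\mu^y$ have weights
\[
w_{k,j}=\frac{1+\theta y_{k,j}}M,\qquad w'_{k,j}=\frac{1-\theta y_{k,j}}M.
\]
The function $F(y):=R^*_\veps(\mu^0)-R^*_\veps(\mu^y)$ is convex, vanishes at $0$, and is $(\theta/M)$-Lipschitz in the $\ell^1$ norm. Let $\sigma$ be a vector of independent fair signs. Since $q\ne0$, \eqref{eq:gain} gives $\E F(\sigma)\ge\theta/(4\kappa)$.

Draw the sample from $\mu^\sigma$, and let $\tau$ be the conditional mean of $\sigma$ given the sample. The risk is linear in the distribution, so every learner satisfies
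\[
\E R_\veps(\hat f_\veps,\mu^\sigma)=\E R_\veps(\hat f_\veps,\mu^\tau)\ge\E R^*_\veps(\mu^\tau).
\]
Its expected excess risk is therefore at least $\E F(\sigma)-\E F(\tau)$.

An observation consists of a uniform index $(k,j)$, independent of $\sigma$, and a label with bias $\theta\sigma_{k,j}$. Let $n_{k,j}$ count the observations with index $(k,j)$. Given the indices, the coordinates of $\tau$ are independent and symmetric, and Bayes' rule gives
\[
|\tau_{k,j}|\le\tanh(n_{k,j}\operatorname{artanh}\theta)\le n_{k,j}\theta.
\]
Let $\tau'$ be obtained by clipping each coordinate of $\tau$ to $[-1/2,1/2]$. Convexity, applied one coordinate at a time, gives $\E F(\tau')\le\E F(\sigma/2)\le\frac12\E F(\sigma)$. Since $n\le S\kappa$, we have $\E2^{n_{k,j}}\le e$, and so
\[
\E|\tau_{k,j}-\tau'_{k,j}|\le\mathbb P\Big(n_{k,j}>\frac1{2\theta}\Big)\le\frac e{24\kappa}\le\frac1{8\kappa}.
\]
Hence $\E F(\tau)\le\frac12\E F(\sigma)+\theta/(16\kappa)$. The expected excess risk is at least $\theta/(16\kappa)$, which completes the proof of (a).

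\textbf{Step 4: a Dirichlet prior.} Let $\mu$ be uniformly distributed on the simplex of probability measures on the $M$ atoms. The minimum of two weights has mean $1/(2M)$, so \eqref{eq:gain} applies with $\theta=1$. The conditional mean of $\mu$ given the sample is $(1-\alpha)\mu^0+\alpha\mu^n$. By linearity,
\[
\E R_\veps(\hat f_\veps,\mu)\ge(1-\alpha)R^*_\veps(\mu^0)+\alpha\,\E R^*_\veps(\mu^n).
\]
Subtracting $\E R^*_\veps(\mu)$ and averaging over $I$ gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\,\textup{(ii)}]
By part (i), both exponents are at most $-1/(1+\max\{\gamma,1\})$. When $\gamma=\infty$ this is trivial.

Both exponents are at least $-1/2$, as one sees from distributions on a single input. With a fair label in $\{1,2\}$, the error of $R^*_\veps(\mu^n)$ is of order $n^{-1/2}$. With a label of bias $\pm1/(2\sqrt n)$, Le Cam's two-point argument gives excess risk at least $c\,n^{-1/2}$.

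It remains to turn matchings into bundles. Take points $x_k,a_k$ and a number $t\ge16\veps_0$ that realize $D(16\veps_0,\eta)$. If $\dist(x_k,a_k)<8\veps_0$, then $x_k$ is at distance more than $8\veps_0$ from all the other $x_l$. By compactness, the number of such $k$ is at most some $N_0$ that does not depend on $\eta$. For every other $k$, let $\psi_k$ be the initial piece of length $8\veps_0$ of a geodesic from $x_k$ to $a_k$. Its endpoint is within $t-8\veps_0$ of $a_k$, and hence at distance at least $8\veps_0+\eta$ from every other $x_l$. We obtain an $\eta$-bundle of size at least $D(16\veps_0,\eta)-N_0$.

Let $0<\gamma'<\gamma$. There are $\veps_0>0$ and a sequence $\eta\to0$ along which $D(16\veps_0,\eta)\ge\eta^{-\gamma'}$. For small $\eta$, \textbf{Proposition} \ref{prop:lower}\,(a) applies with $n=\lfloor\veps_0\eta^{-1-\gamma'}\rfloor$. Along this sequence both $\cE_n(\veps_0)$ and $\cB_n(\veps_0)$ are at least $n^{-1/(1+\gamma')-o(1)}$. Now let $\gamma'\uparrow\gamma$.
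\end{proof}

\subsection{Returning to a fixed budget}\label{sec:fixed}
We now show that the slope cannot be removed from \eqref{eq:upper}, and that the lower bound for the empirical value extends, up to a logarithm, to all estimators. We use the following theorem of Valiant and Valiant \cite{VV}. There is $c_0>0$ such that, for $S\ge2$, every estimator of the total variation distance between two distributions on $S$ points, based on at most $c_0S/\log S$ samples from each, has worst-case expected error at least $c_0$. A similar reduction is used for Wasserstein distances in \cite{NWR}.

\begin{proposition}\label{prop:fixed}
Suppose that $\Omega$ contains an $\eta$-bundle of size $S+1\ge3$. Fix $\veps\in I$ and $p\in(0,1]$. Over the distributions with $L_\mu(\veps)\le4p\veps_0/\eta$:

\textup{(a)} every learner has worst-case expected excess risk at least $\frac p2(1-p/S)^n$;

\textup{(b)} if $np\le c_0^2S/(2\log S)$, every estimator of $R^*_\veps(\mu)$ has worst-case expected error at least $c_0p/4$.
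\end{proposition}

\begin{proof}
Put $x_k:=\psi_k(-\veps+\eta/4)$ and $x'_k:=\psi_k(\veps-\eta/4)$. Place mass $1-p$ at $(x_{S+1},1)$. Place masses $w_k$ and $w_k'$, with total $p$, at $(x_k,1)$ and $(x'_k,2)$ for $k\le S$. Arguing as for \eqref{eq:sandwich}, we have $R^*_s(\mu)=\sum_k\min\{w_k,w'_k\}$ whenever $|s-\veps|<\eta/4$. The constant classifier gives $R^*_s(\mu)\le p$ for all $s$. Hence $L_\mu(\veps)\le4p\veps_0/\eta$.

For (a), let independent fair coins decide which atom of each pair receives mass $p/S$. Then $R^*_\veps(\mu)=0$. A given pair is unobserved with probability $(1-p/S)^n$, and in that case it contributes at least $p/(2S)$ to the conditional expected risk.

For (b), take $w=pP/2$ and $w'=pP'/2$, where $P,P'$ are distributions on $S$ points. Then $R^*_\veps(\mu)=\frac p2(1-\operatorname{TV}(P,P'))$. A sample from $\mu$ can be simulated using a binomial number, with mean $np$, of samples from $P$ and $P'$. By Markov's inequality, this number exceeds $c_0S/\log S$ with probability at most $c_0/2$. An estimator of $R^*_\veps(\mu)$ with worst-case error $\rho$ thus gives an estimator of $\operatorname{TV}(P,P')$ with error at most $2\rho/p+c_0/2$. So $\rho\ge c_0p/4$.
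\end{proof}

With $p=\eta/(4\veps_0)$, we get errors of order $\eta/\veps_0$ on the class $\{L_\mu(\veps)\le1\}$ for all $n$ up to a constant times $S\kappa/\log S$. Up to logarithms, this is the bound in \textbf{Proposition} \ref{prop:lower}\,(a). With $p=1$, we see that if $\Omega$ contains arbitrarily large bundles, the worst-case excess risk at a fixed budget is at least $1/2$ for every $n$.

\section{Proof of Theorem \ref{thm:normed}}\label{sec:normed}

In this section $\X=\R^d$ with $d\ge2$, and $c,C$ are positive constants that depend only on $d$.

\subsection{Caps and lenses}
Write $\operatorname{cap}(\xi,h):=\{y\in\BB:\xi(y)\ge1-h\}$. Given $\xi$ with $\|\xi\|_*=1$, we choose a unit vector $e$ with $\xi(e)=1$ and decompose $y=z+\xi(y)e$, where $z\in\ker\xi$. We normalize Lebesgue measure $\vol$ on $\ker\xi$ so that $|\cdot|$ is the product of $\vol$ and the length in the coordinate $\xi$.

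For a unit vector $u$, define the \emph{lens}
\[
M(u,h):=\{y:\ \|u+y\|\le1+h,\ \|u-y\|\le1+h\}.
\]
It is a symmetric convex subset of $(1+h)\BB$. Lenses are Macbeath regions, and part (iv) below is a version of a comparison due to B\'ar\'any and Larman \cite{BL}.

\begin{lemma}\label{lem:caps}
\textup{(i)} $v(s)\ge(s/h)^dv(h)$ for $0<s\le h\le2$.

\textup{(ii)} Let $h\le1$, and let $\xi$ attain the minimum defining $v(h)$. There is an ellipsoid $E\subset\ker\xi$, centered at $0$, such that $\vol(E)\le Cv(h)/h$ and $z\in E$ for all $y\in\operatorname{cap}(\xi,h)$.

\textup{(iii)} $v(s)\le C(s/h)^{(d+1)/2}v(h)$ for $0<s\le h\le2$.

\textup{(iv)} $|M(u,h)|\ge(d+1)^{-d}v(h)$ for every unit vector $u$ and $h\le1$.
\end{lemma}

\begin{proof}
(i) The homothety with center $e$ and ratio $s/h$ maps $\operatorname{cap}(\xi,h)$ into $\operatorname{cap}(\xi,s)$.

(ii) Let $P$ be the projection of the cap onto $\ker\xi$ along $e$. The cap contains the segment from $(1-h)e$ to $e$. Its Steiner symmetral along $e$ therefore contains a double cone over $P$ of total height $h$, and so $v(h)\ge h\vol(P)/d$. Since $0\in P$, John's theorem gives a centered ellipsoid $E\supset P$ with $\vol(E)\le C\vol(P)$.

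(iii) By monotonicity of $v$ we may assume $h\le1$ and $s\le h/8$. Take $\xi$ and $E$ from (ii), and give $\ker\xi$ the Euclidean norm $|\cdot|_E$ with unit ball $E$. Let $y_0=z_0+\xi(y_0)e$ maximize $\xi(y)+\frac h4|z|_E^2$ over $\operatorname{cap}(\xi,h)$. The linear functional $\zeta(y):=\xi(y)+\frac h2\langle z_0,z\rangle_E$ then satisfies
\begin{equation}\label{eq:touch}
\zeta(y)\le\zeta(y_0)-\tfrac h4|z-z_0|_E^2\qquad\text{for }y\in\operatorname{cap}(\xi,h).
\end{equation}
In particular, $1=\zeta(e)\le\zeta(y_0)\le2$.

Let $W:=\{y\in\BB:\zeta(y)\ge\zeta(y_0)-2s\}$. On $W\cap\operatorname{cap}(\xi,h)$ we have $\xi\ge1-2s-h/2>1-h$. Since $W$ is convex and contains $y_0$, it follows that $W\subset\operatorname{cap}(\xi,h)$. Hence $\|\zeta\|_*=\zeta(y_0)$, and $W$ is a cap of height at least $s$. By \eqref{eq:touch}, $|z-z_0|_E^2\le8s/h$ on $W$. Therefore
\[
v(s)\le|W|\le2s\,(8s/h)^{(d-1)/2}\vol(E)\le C(s/h)^{(d+1)/2}v(h).
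\]

(iv) Let $P:=(1+h)\BB-u$, so that $M:=M(u,h)=P\cap(-P)$. Let $\xi$ be the centroid of the polar body $P^\circ$. Minkowski's inclusion $-(P^\circ-\xi)\subset d\,(P^\circ-\xi)$ gives
\[
M^\circ=\operatorname{conv}\big(P^\circ\cup(-P^\circ)\big)\subset P^\circ-P^\circ\subset(d+1)(P^\circ-\xi).
\]
Consequently $P\cap\{\xi\ge0\}\subset(d+1)M$. Rescale $\xi$ to have dual norm $1$, choosing it arbitrarily if it is zero. Then $P\cap\{\xi\ge0\}$ contains $\operatorname{cap}(\xi,h)+he-u$.
\end{proof}

We also need a form of Kneser's lemma on parallel sets; compare \cite{Sta,Jog}.

\begin{lemma}\label{lem:shell}
If $U\subset14\BB$ is finite and nonempty and $0<t\le2$, then
\[
\big|\{y:\ |\dist(y,U)-2|\le t\}\big|\le Ct.
\]
\end{lemma}

\begin{proof}
The set lies in $18\BB$, so we may assume $t\le1$. Assign each point of $\R^d$ to its nearest point in $U$, breaking ties by a fixed order. By the triangle inequality, each resulting region is star-shaped about its point of $U$. Contracting each region by the factor $(2-t)/(2+t)$ shows that
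\[
|\{\dist(\cdot,U)\le2-t\}|\ge\Big(\frac{2-t}{2+t}\Big)^d|\{\dist(\cdot,U)\le2+t\}|.
\]
Spheres have measure zero, and the claim follows.
\end{proof}

\subsection{The entropy of distance functions}
For the Euclidean norm, the next bound is of order $\delta^{-(d-1)/2}$, as in Bronshtein's theorem on convex bodies \cite{Bro}. For a general norm, distance functions need not be semiconcave, and we argue differently.

\begin{proposition}\label{prop:entropy}
Let $\Phi$ be the set of restrictions to $\BB$ of the functions $\dist(\cdot,G)$, where $G$ is closed and $5\le\dist(0,G)\le11$. For $0<\delta\le1$, the set $\Phi$ has a $\delta$-net in the uniform norm with at most $\exp(C\delta/v(\delta))$ elements.
\end{proposition}

\begin{proof}
It suffices to bound the size of a finite family $\cG$ of such sets whose distance functions differ pairwise by more than $\delta$ on $\BB$. Only $G\cap13\BB$ matters. Replacing it by a sufficiently dense finite subset, we may assume that each $G\in\cG$ is finite, lies in $13\BB$, and has $\dist(0,G)\ge5$.

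\textbf{Step 1: lenses along shortest paths.} Fix $G\in\cG$ and write $\phi:=\dist(\cdot,G)$. For $x\in\BB$, choose a nearest point $a\in G$ and let $u:=(x-a)/\phi(x)$. Note that $\phi(x)\ge4$. For $h\le1$, set
\[
\Sigma_k(x,h):=a+ku+\tfrac12M(u,h)\subset14\BB,\qquad k=1,2,3.
\]
These sets increase with $h$. By \textbf{Lemma} \ref{lem:caps}\,(iv), their volume is at least $b(h):=(2d+2)^{-d}v(h)$.

For $\tau\ge1$ and $y\in M(u,h)$ we have $\|\tau u+y\|\le\tau+h$. So every $w\in\Sigma_k(x,h)$ satisfies $\|w-a\|\le k+h$ and $\|x-w\|\le\phi(x)-k+h$. This gives the first of the following two facts, and the case $\tau=1$ gives the second:
\begin{gather}
|\phi-k|\le h\quad\text{on }\Sigma_k(x,h),\label{eq:level}\\
\|w-w'\|\le1+h\quad\text{for }w\in\Sigma_2(x,h),\ w'\in\Sigma_1(x,h)\cup\Sigma_3(x,h).\label{eq:step}
\end{gather}

\textbf{Step 2: codes.} A pair $(U_1,U_3)$ of finite nonempty subsets of $14\BB$ is an \emph{$h$-code} for $G$ if
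\begin{itemize}
\item $|\phi-k|\le h$ on $U_k$ for $k=1,3$;
\item for every $x\in\BB$, some point of $\Sigma_2(x,h)$ is within $1+h$ of both $U_1$ and $U_3$.
\end{itemize}
A code has two properties:
\begin{gather}
|\phi-1-\dist(\cdot,U_1)|\le2h\quad\text{on }\BB,\label{eq:decode}\\
\Sigma_k(x,h)\subset\{y:\ |\dist(y,U_{4-k})-2|\le2h\}\quad\text{for }x\in\BB,\ k=1,3.\label{eq:predict}
\end{gather}
In both, the upper bound on the distance follows by passing through the given point of $\Sigma_2(x,h)$ and using Step 1. The lower bound follows from the first condition, \eqref{eq:level}, and the fact that $\phi$ is $1$-Lipschitz. Thus a code determines $\phi$ approximately, and it also confines the points of the next code to two thin shells.

\textbf{Step 3: refining a common code.} Let $h_j:=2^{-j}$ and $\cG_{-1}:=\cG$. For $j\ge0$ we construct $\cG_j\subset\cG_{j-1}$, all of whose members share an $h_j$-code, such that
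\begin{equation}\label{eq:refine}
\#\cG_j\ge\exp\big(-Ch_j/v(h_j)\big)\,\#\cG_{j-1}.
\end{equation}
Write $h=h_j$. There are sets $W_1,W_3$ of volume at most $Ch$ such that $\Sigma_k(x,h)\subset W_k$ for all $x\in\BB$ and all $G\in\cG_{j-1}$. For $j=0$ take $14\BB$. For $j\ge1$ apply \eqref{eq:predict} and \textbf{Lemma} \ref{lem:shell} to the common $h_{j-1}$-code. Let $U_1,U_3$ be independent Poisson processes on $W_1,W_3$ with intensity $1/b(h)$.

Fix $G\in\cG_{j-1}$. Choose a maximal family $x_1,\dots,x_S\in\BB$ for which the sets $\Sigma_2(x_l,h)$ are disjoint. By \eqref{eq:level} and \textbf{Lemma} \ref{lem:shell}, $S\le Ch/v(h)$. Consider the event that, for $k=1,3$, the set $U_k$ lies in $\bigcup_l\Sigma_k(x_l,h)$ and meets each $\Sigma_k(x_l,h)$. By maximality, every $\Sigma_2(x,h)$ meets some $\Sigma_2(x_l,h)$. So on this event, \eqref{eq:level} and \eqref{eq:step} show that $(U_1,U_3)$ is an $h$-code for $G$.

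The process $U_k$ has no points outside the union with probability at least $e^{-|W_k|/b(h)}$, independently of its points inside. It meets a given $\Sigma_k(x_l,h)$ with probability at least $1-e^{-1}$. Conditioning on meeting the earlier sets does not lower this probability. Indeed, conditioning on missing a set amounts to deleting the points in it, which can only make it less likely that the other sets are met. The event therefore has probability at least
\[
e^{-(|W_1|+|W_3|)/b(h)}(1-e^{-1})^{2S}\ge\exp\big(-Ch/v(h)\big).
\]
Averaging over $G$, we find a realization of $(U_1,U_3)$ that is an $h$-code for at least this fraction of $\cG_{j-1}$. This proves \eqref{eq:refine}.

Finally, let $J$ be the first index with $4h_J\le\delta$. By \eqref{eq:decode}, $\#\cG_J\le1$. Parts (iii) and (i) of \textbf{Lemma} \ref{lem:caps} now give
\[
\log\#\cG\le C\sum_{j=0}^J\frac{h_j}{v(h_j)}\le\frac{Ch_J}{v(h_J)}\le\frac{C\delta}{v(\delta)}.\qedhere
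\]
\end{proof}

\subsection{Theorem \ref{thm:normed}: upper bound}
From now on $d\ge4$ and $m:=n\veps_0^d$. Partition $\BB$ into $N\le C\veps_0^{-d}$ Borel cells, each contained in a ball of radius $\veps_0/20$.

Let $s,s'$ satisfy \eqref{eq:radii}. After a translation and a dilation by $10/s$, a given cell lies in $\BB$, and we have $s=10$ and $s'\ge10+\delta$. If $\dist(0,G)<5$ we may take $V=\emptyset$ in Definition \ref{def:entropy}. If $\dist(0,G)>11$ we may take $V=T$. Otherwise we take $V=T\cap\{\tilde\phi\ge10+\delta/2\}$, where $\tilde\phi$ approximates $\dist(\cdot,G)$ in a $\delta/3$-net of $\Phi$.

By \textbf{Proposition} \ref{prop:entropy} and \textbf{Lemma} \ref{lem:caps}\,(i), we can therefore apply \textbf{Proposition} \ref{prop:oracle} with
\[
H(\delta):=C\sup_{\delta\le\delta'\le1}\frac{\delta'}{v(\delta')}.
\]
By \textbf{Lemma} \ref{lem:caps}\,(iii), $H(\delta)$ is comparable to $\delta/v(\delta)$, and
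\[
\Theta\le C\sum_{k\ge0}2^{-k(d-3)/4}\le C.
\]
If $r(m)>1/4$, the upper bounds are trivial. Otherwise take $h=r(m)$. Then $NH(h)/n\le Ch/(m\,v(h))=Ch$. This proves \eqref{eq:upper}, and hence the upper bounds on $\cE_n$ and $\cB_n$.

\subsection{Theorem \ref{thm:normed}: lower bound}
Let $h\le1$, and take $\xi,e,E$ from \textbf{Lemma} \ref{lem:caps}\,(ii). If $z\in\ker\xi$ and $\|8e+z\|\le8+h$, then $(8e+z)/(8+h)\in\operatorname{cap}(\xi,h)$, and so $z\in9E$.

Choose a maximal family of points $z_k\in\BB\cap\ker\xi$ whose pairwise differences lie outside $9E$. The central section of $\BB$ is the largest among its parallel sections, so $\vol(\BB\cap\ker\xi)\ge1/2$. The sets $z_k+9E$ cover this section, so there are at least $ch/v(h)$ points. The segments $u\mapsto\veps_0z_k+ue$, $|u|\le4\veps_0$, form an $h\veps_0$-bundle inside $5\veps_0\BB$.

Translate this bundle by the points of a maximal $20\veps_0$-separated subset of $\frac12\BB$. There are at least $(40\veps_0)^{-d}$ copies. They lie in $\BB$ and are at mutual distance at least $10\veps_0$. Together they form an $h\veps_0$-bundle with
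\[
S\kappa\ge\frac{c}{\veps_0^d\,v(h)},\qquad\kappa\le\frac5h.
\]

Now take $h=r(am)$ with a large constant $a\ge2$. Then $h\le r(2)=1$ and $S\kappa\ge can\ge n$. By \textbf{Lemma} \ref{lem:caps}\,(iii), $h\ge ca^{-2/(d+1)}r(m)$. \textbf{Proposition} \ref{prop:lower}\,(a) gives $\cB_n(\veps_0)\ge h/20$. Part (b), together with the upper bound on $\cB_n$ proved above, gives
\[
\cE_n(\veps_0)\ge\frac h{40}-\frac Ca\,\cB_n(\veps_0)\ge\Big(ca^{-2/(d+1)}-\frac Ca\Big)r(m).
\]
Since $2/(d+1)<1$, a sufficiently large $a=a(d)$ completes the proof. \qed

\section{Examples}\label{sec:examples}

\subsection{Data of low intrinsic dimension}
Suppose that, for small $\eta$, the set $\Omega$ can be covered by $C\eta^{-d_0}$ balls of radius $\eta$, where $d_0>1$. By \textit{Remark} \ref{rem:box}, \textbf{Theorem} \ref{thm:main} gives the rate $(\log^2n/n)^{1/(d_0+1)}$, whatever the ambient space.

For Euclidean attacks on smooth data the exponent nearly doubles. Let $\X$ be a separable Hilbert space, and let $\Omega$ be a compact $C^2$ submanifold of dimension $d_0\ge3$. We claim that $D(s,\eta)\le C\eta^{-d_0/2}$ for small $\eta$, with $C$ depending on $\Omega$ and $s$.

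Moving each $a_k$ towards $x_k$ by at most $t-s$, we may assume $t=s$ in Definition \ref{def:D}. It suffices to count the points $x_k=\chi(u_k)$ in one chart $\chi$, defined on a closed ball of $\R^{d_0}$. The functions $q_k(u):=\|\chi(u)-a_k\|^2$ have gradients and Hessians bounded by some constant $b$, and $q_k(u_l)-q_k(u_k)\ge2s\eta$ for $l\ne k$. Put $y_k:=bu_k-\nabla q_k(u_k)$. Adding the Taylor bounds for $q_k$ and $q_l$ gives
\[
4s\eta\le\langle y_k-y_l,u_k-u_l\rangle\le\tfrac14\big|(u_k+y_k)-(u_l+y_l)\big|^2.
\]
The last step is Minty's change of variables \cite{Min}. The points $u_k+y_k$ lie in a bounded subset of $\R^{d_0}$ and are $4\sqrt{s\eta}$-separated, which proves the claim. The resulting rate is $(\log^2n/n)^{2/(d_0+2)}$. It holds for every distribution on the manifold and almost every budget, even though the adversary moves freely in the ambient space.

\subsection{Comparing norms}
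By parts (i) and (iii) of \textbf{Lemma} \ref{lem:caps}, every norm on $\R^d$ satisfies
\[
c\,m^{-2/(d+1)}\le r(m)\le2m^{-1/d}.
\]
Euclidean caps show that the order on the left is attained by $\ell^2$. Caps at a vertex show that the order on the right is attained by $\ell^1$ and $\ell^\infty$. For $d\ge4$, the number of samples needed to guarantee average excess risk $\delta$ for all distributions on the unit ball is therefore of order $\veps_0^{-d}\delta^{-(d+1)/2}$ for $\ell^2$ attacks, and of order $\veps_0^{-d}\delta^{-d}$ for $\ell^1$ and $\ell^\infty$ attacks.

\subsection{Why the budget is enlarged}
Let $\mu$ be uniform on the unit circle of the Euclidean plane, with every label equal to $2$. Its signature is identically zero. The MOT classifier with budget exactly $\veps$ predicts class $2$ only within distance $\veps$ of the sample. If $x$ is on the circle and is not a sample point, then $(1+\veps)x$ is at distance more than $\veps$ from the sample. So this classifier has empirical risk $0$ and population risk $1$ for every $n$.

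\subsection{A linear program whose size does not depend on $K$}
In the setting of \textbf{Theorem} \ref{thm:normed}, the optimal rate can be reached without solving a problem with $K$ marginals. Let $t:=h_n\veps_0$, and let $\mathcal N$ be a maximal $t$-separated subset of $\R^d$. Maximize $\frac1n\sum_kg_k$ over $g\in[0,1]^n$ and probability vectors $F(y)$, subject to
\[
g_k\le F_{Y_k}(y)\qquad\text{for all }y\in\mathcal N\cap\overline B(X_k,\veps+2t).
\]
Let $\hat f_\veps(x)$ be the value of $F$ at the point of $\mathcal N$ nearest to $x$, with ties broken by a fixed order. Restricting classifiers to $\mathcal N$ shows that the optimal value is at least $1-R^*_{\veps+2t}(\mu^n)$. The triangle inequality then gives \eqref{eq:admissible}, so \eqref{eq:upper} holds for this learner.

Each sample point occurs in at most $Ch_n^{-d}\le Cn^2$ constraints, and only the entries of $F$ that occur in a constraint are needed. The program thus has at most $Cn^3$ variables and constraints, with $C$ depending only on $d$.

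\section{Conclusions and future directions}\label{sec:conclusions}

We have shown that the empirical MOT problem recovers both the optimal adversarial risk and an optimal robust classifier at an explicit rate, for every compactly supported distribution whose support has finite matching dimension, and for almost every budget. The distribution enters only through the slope of its signature. In compact geodesic spaces no method has a better worst-case exponent. Several questions remain.

First, our upper and lower bounds in general geodesic spaces use matching numbers at different radii and lose logarithmic factors. We do not know whether one quantity determines $\cE_n(\veps_0)$ up to constants in every space, or what the exact rates are in normed spaces of dimension two and three.

Second, \textbf{Proposition} \ref{prop:fixed} leaves room for an estimator of $R^*_\veps(\mu)$ that improves on the empirical value by a logarithmic factor. It would be interesting to construct one.

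Finally, our constants involve the number of cells of diameter comparable to $\veps_0$ needed to cover the data, and this number can be very large. A version of \textbf{Theorem} \ref{thm:main} stated in terms of the matchings and the signature of the observed sample could give sharper guarantees for a specific data set.

\end{document}
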